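# Surplus Extraction from Samples with a Continuum of Values

Claude

*Autonomous unpublished manuscript*

## Abstract

McAfee and Reny (1992) show that a seller who knows the joint distribution of correlated, continuously distributed values can extract virtually all of the surplus. We ask how many samples can replace this knowledge when the set of possible distributions is nonparametric. The answer is the dimension of a buyer's private information plus one. If each buyer has $d$ values and the distributions satisfy a curvature condition, then $d+1$ samples extract all but $\epsilon$ of the surplus, for every $\epsilon>0$. The condition holds on a neighborhood of a generic smooth density, and for a single item it holds throughout a standard nonparametric class of affiliated distributions. Conversely, $d$ samples fail on every open set of densities. For a single item, two samples yield virtually the full surplus, while one sample may yield no more than the optimal auction for independent values.

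## 1 Introduction

McAfee and Reny (1992) extend the theorem of Crémer and McLean (1988) to a continuum of values: if values are suitably correlated, the seller can leave the buyers an arbitrarily small share of the surplus. Both constructions are tailored to the exact distribution. Fu, Haghpanah, Hartline and Kleinberg (2021) show that samples can substitute for this knowledge when there are finitely many values and finitely many candidate distributions. Their worst-case bound grows with the number of candidates, and they leave open both infinite supports and infinite sets of distributions. This paper removes the two restrictions together.

In our model each buyer has a value for each of $d$ items, and the joint density of values is smooth. The seller knows only a set that contains the density, and the set may be infinite dimensional. The seller also holds $k$ independent draws from the density, which the buyers have not seen. We say that $k$ samples *suffice* if, for every $\epsilon>0$, some mechanism with $k$ samples extracts all but $\epsilon$ of the surplus under every density in the set. Since $k$ may not grow as $\epsilon$ shrinks, the seller cannot rely on an accurate estimate of the density.

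Our main result, Theorem 1, is that the required number of samples is exactly $d+1$. It does not depend on the accuracy, the number of buyers, or the number of possible distributions. The lower bound holds on every open set of densities, however small.

The upper bound assumes that the seller knows a statistic of the rivals' values whose conditional mean, as a function of the buyer's own value, traces a strictly curved surface. The surface itself is unknown. Every density in an open and dense set has such a statistic, and the same statistic works on a neighborhood of that density. For a single item, a rival's value and its square work under the third-order analogue of affiliation. This covers conditionally independent values drawn from unknown exponential families, with an unknown distribution of the state.

The mechanism is a second-price auction with a menu of entry fees. For one item, a buyer who selects entry $b$ pays the utility that value $b$ would have earned, and accepts a bet. The bet is active only if, in the two samples, the buyer in its position had values very near $b$ and slightly above $b$, respectively. If $y^0,y^1$ are a rival's values in those samples and $y$ is that rival's current bid, the buyer pays a large multiple of
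$$(y^1-y^0)(y-y^0)(y-y^1).$$
Under every curved density, the expectation of this payment for value $\theta$ is comparable to $(\theta-b)^2$, up to a small error. Pretending to have a distant value is therefore expensive, and selecting a nearby entry is almost free.

The lower bound shows that this structure is forced. To drive rents to zero the seller needs bets with unbounded stakes. After rescaling, the expected cost of such a bet must have value zero and gradient zero at the intended type. These are $d+1$ conditions, and imposing all of them on an open set of densities takes $d+1$ samples.

Three further results delimit the theorem. Without a menu, no fixed number of samples suffices (Proposition 1). For a single item, going from two samples to one can destroy the entire gain from correlation (Theorem 2). Without a common statistic, finitely many samples still suffice for every compact set of curved densities, but there is no uniform bound (Theorem 3).

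### 1.1 Related Works

The closest work is Fu et al. (2021), from which we take the model of hidden samples and the idea of placing them directly in payments. Menus of entry fees with U-shaped expected costs are due to McAfee and Reny (1992). Our contribution is to produce such fees without knowing the distribution, and to determine how many samples this takes.

Albert, Conitzer and Stone (2017), Albert et al. (2022), and Yang and Bei (2021) learn approximately optimal mechanisms for correlated buyers with finitely many types. Their sample bounds grow as the error shrinks. The first of these papers also shows that samples cannot guarantee gains on a set that approaches an independent distribution. This is why our positive results require curvature to be bounded away from zero.

Chen and Xiong (2013) and Gizatulina and Hellwig (2017) establish genericity of virtual extraction by an informed seller. Chen and Xiong also show that a mechanism extracting all but $\epsilon$ continues to do so near the original prior. That neighborhood depends on $\epsilon$, whereas ours is fixed. Lopomo, Rigotti and Shannon (2018) study extraction with sets of beliefs and no samples.

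Determinants of independent samples appear in peer prediction as unbiased estimators (Kong, 2020). Kong (2026) and Aznag et al. (2026) study how few samples such schemes can use with finite signal sets. The determinant in our bet generalizes the in-circle test of computational geometry (Guibas and Stolfi, 1985).

## 2 The Setting

There are $n\ge2$ buyers and $d\ge1$ items. Buyer $i$ privately knows its value $v_i\in T=[0,1]^d$. An allocation gives item $l$ to buyer $i$ with probability $x_{il}$, where $\sum_i x_{il}\le1$. The buyer's utility is $v_i\cdot x_i-p_i$. When a buyer is fixed, we write $\theta$ for its value and $y$ for $v_{-i}$.

Let $\mathcal D$ be the set of strictly positive $C^2$ probability densities on $T^n$, with the $C^2$ norm. For $f\in\mathcal D$, let $f_i$ be the marginal density of $v_i$, and let $\mathrm{FS}(f)=\mathbb E_f\sum_l\max_i v_{il}$ be the full surplus. The seller knows a set $\mathcal F\subseteq\mathcal D$ containing $f$. The seller observes a list $s$ of $k$ samples from $f$, independent of each other and of $v$.

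A *mechanism* $(x,p)$ is a measurable map from reports and samples to allocations and payments. Each $p_i$ is integrable, both overall and for each fixed report of buyer $i$. The interim utility of value $\theta$ from report $b$ is
$$u_i(\theta,b;f)=\mathbb E_f[\theta\cdot x_i(b,y,s)-p_i(b,y,s)\mid v_i=\theta].$$

**Definition 1.** A mechanism is *$\epsilon$-feasible* for $\mathcal F$ if, for all $f\in\mathcal F$ and all $i,\theta,b$,
$$u_i(\theta,\theta;f)\ge0,\qquad u_i(\theta,\theta;f)\ge u_i(\theta,b;f)-\epsilon .$$
We say that *$k$ samples suffice* for $\mathcal F$ if, for every $\epsilon>0$, some $\epsilon$-feasible mechanism with $k$ samples has expected revenue at least $\mathrm{FS}(f)-\epsilon$ for all $f\in\mathcal F$.

As in Fu et al. (2021), buyers need not know $f$, so they report only values. (Buyers who commonly knew $f$ could be asked for it; see Caillaud and Robert, 2005.) Our lower bounds apply to all $\epsilon$-feasible mechanisms. Our upper bounds use a class with stronger incentive properties.

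Let $u^{\rm SPA}(\theta,y)=\sum_l(\theta_l-\max_{j\ne i}y_{jl})^+$ be a buyer's utility when each item is sold by a second-price auction. It is $\sqrt d$-Lipschitz in $\theta$.

**Definition 2.** In a *second-price auction with a menu*, each buyer bids in the second-price auctions and also selects one of finitely many bounded fees $q_b(y,s)$. The *net utility* of entry $b$ for value $\theta$ is
$$\mathbb E_f[u^{\rm SPA}(\theta,y)-q_b(y,s)\mid v_i=\theta].$$
The auction *extracts all but $\epsilon$* on $\mathcal F$ if, for every buyer and every $\theta$:

1. some entry $b(\theta)$ has nonnegative net utility under all $f\in\mathcal F$;
2. every entry has net utility at most $\epsilon/n$ under all $f\in\mathcal F$.

A buyer's fee does not depend on its own bid, so truthful bidding is dominant whichever entry it selects. By the first condition, participation is interim individually rational whatever the buyer believes about $f$. By the second, revenue is at least $\mathrm{FS}(f)-\epsilon$ however the buyers select entries, even if they know $f$. The direct mechanism that assigns entry $b(\theta)$ to report $\theta$ is $\epsilon$-feasible and has the same revenue guarantee.

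We now state the condition on distributions. A *statistic* $\Phi$ consists of a bounded measurable function $\Phi_i:T^{n-1}\to\mathbb R^{d+1}$ for each buyer. Given $f$ and $i$, define
$$\gamma(\theta)=\mathbb E_f[\Phi_i(y)\mid v_i=\theta],\qquad W(\theta,b)=\det[\partial_1\gamma(b),\dots,\partial_d\gamma(b),\ \gamma(\theta)-\gamma(b)].$$
Thus $W(\theta,b)$ measures how far $\gamma(\theta)$ lies above the tangent plane at $\gamma(b)$.

**Definition 3.** A set $\mathcal F$ is *uniformly $\Phi$-curved* if there is a constant $L$ such that, for all $f\in\mathcal F$ and all $i,\theta,b$,
$$1/L\le f_i\le L,\qquad \|\gamma\|_{C^2}\le L,\qquad W(\theta,b)\ge|\theta-b|^2/L .$$
A density $f$ is *$\Phi$-curved* if $\{f\}$ is uniformly $\Phi$-curved. It is *curved* if this holds for some $\Phi$.

McAfee and Reny require that no value's conditional distribution be a mixture of those of other values. Curvature is a smooth strengthening of this requirement, since $W(\theta,b)$ is affine in $\gamma(\theta)$, zero at $\theta=b$, and positive elsewhere.

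## 3 Why a Single Side Payment is Ineffective

Fu et al. (2021) use a second-price auction with one sample-dependent side payment per buyer, that is, a menu with one entry. We show that this class cannot handle an open set of densities. The argument introduces notation used in all our lower bounds.

Fix a buyer and an integer $N\ge1$. Let $\mathcal P$ be the space of polynomials on $T^n$ of degree at most $N$ in each coordinate. Let $E$ be the corresponding space of polynomials in $y$, with the $L^2$ inner product.

Polynomials are dense in $C^2$, so every nonempty open $U\subseteq\mathcal D$ meets $\mathcal P$ when $N$ is large. Call a nonempty set of the form $U\cap\mathcal P$ a *patch*. The positive multiples of a patch form an open subset of $\mathcal P$. Therefore *a homogeneous polynomial in $f$ that vanishes on a patch vanishes on all of $\mathcal P$*.

An integrable function $z(y,s)$ *induces* a map $Q:\mathcal P\to E$, defined by
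$$\langle e,Q(f)\rangle=\iint e(y)\,z(y,s)\,f(s^1)\cdots f(s^k)\,dy\,ds\qquad\text{for all }e\in E.$$
This map lies in the finite-dimensional space $\mathcal Q$ of homogeneous polynomial maps of degree $k$, on which we fix a norm. For $f\in\mathcal D\cap\mathcal P$,
$$\langle f(\theta,\cdot),Q(f)\rangle=f_i(\theta)\,\mathbb E_f[z\mid v_i=\theta].$$

**Proposition 1.** For every $k$ and every nonempty open $U\subseteq\mathcal D$, there is an $\epsilon>0$ such that no second-price auction with one-entry menus and $k$ samples extracts all but $\epsilon$ on $U$.

*Proof.* Suppose otherwise, and let $O\subseteq U$ be a patch. There are fees for buyer 1 whose net utilities tend to zero on $T\times O$. Their induced maps $Q^m$ satisfy
$$\langle f(\theta,\cdot),Q^m(f)\rangle\to\int f(\theta,y)\,u^{\rm SPA}(\theta,y)\,dy .$$
A finite-dimensional space of functions is closed under pointwise limits. Hence some $Q\in\mathcal Q$ satisfies
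$$\langle f(\theta,\cdot),Q(f)\rangle=\Big(\int f\Big)^k\int f(\theta,y)\,u^{\rm SPA}(\theta,y)\,dy$$
for all $\theta$ and all $f\in O$, and so for all $f\in\mathcal P$. At $f\equiv1$ the left side is constant in $\theta$ and the right side is not. ∎

## 4 Informational Requirement with a Continuum of Values

This section proves the main theorem and two companion results.

**Theorem 1.**

1. Let $\Phi$ be a statistic for which some density is $\Phi$-curved. Then $k$ samples suffice for every uniformly $\Phi$-curved set if and only if $k\ge d+1$.
2. The curved densities are open and dense in $\mathcal D$. For every sufficiently small ball around a curved density, $k$ samples suffice if and only if $k\ge d+1$.

The theorem follows from Lemmas 1 and 2 in Section 4.1, the upper bound in Section 4.2 (Proposition 2), and the lower bound in Section 4.3 (Proposition 3). Omitted proofs are in the appendix.

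### 4.1 Curved Densities

**Lemma 1.** Every $\Phi$-curved density has a uniformly $\Phi$-curved neighborhood. Consequently, every compact set of $\Phi$-curved densities is uniformly $\Phi$-curved.

**Lemma 2.** The curved densities are dense in $\mathcal D$.

In familiar models the seller needs no approximate knowledge of $f$ to choose $\Phi$. The *standard statistic* is $\Phi_i(y)=(v_{i+1},|v_{i+1}|^2)$, with indices modulo $n$.

**Example 1.** Let $\mu(\theta)=\mathbb E[v_{i+1}\mid v_i=\theta]$. Suppose that, for each buyer, $\mu$ is injective with positive Jacobian determinant, and $\mathbb E[|v_{i+1}|^2\mid v_i=\theta]=\Gamma(\mu(\theta))$ for a smooth, strongly convex $\Gamma$. The second assumption says that the conditional variance is not too concave in the conditional mean. It holds, for instance, if that variance is constant. Then
$$W(\theta,b)=\det D\mu(b)\,\big[\Gamma(\mu(\theta))-\Gamma(\mu(b))-\nabla\Gamma(\mu(b))\cdot(\mu(\theta)-\mu(b))\big].$$
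Since $\mu$ is bi-Lipschitz, $f$ is curved for the standard statistic.

For one item, affiliation (Milgrom and Weber, 1982) is total positivity of order two. Extended total positivity of order three (Karlin, 1968) gives the hypothesis of the next lemma.

**Lemma 3.** Let $d=1$. Suppose that for each $i$ the joint density $g(\theta,y)$ of $(v_i,v_{i+1})$ satisfies
$$\det[g(b,y_m),\,g_\theta(b,y_m),\,g(\theta,y_m)]_{m=1}^3>0,\qquad \det[g(b,y_m),\,g_\theta(b,y_m),\,g_{\theta\theta}(b,y_m)]_{m=1}^3>0$$
for all $\theta\ne b$ and $y_1<y_2<y_3$. Then $f$ is curved for the standard statistic.

**Example 2.** A bounded real state $\omega$ has at least three points in its support. Given $\omega$, values are independent with densities $a_i(\theta)c_i(\omega)e^{\omega\eta_i(\theta)}$, where $a_i>0$ and $\eta_i$ are $C^2$ and $\eta_i'>0$. Every such model satisfies the hypothesis of Lemma 3 (see Appendix A.1). The seller need not know the functions $a_i,\eta_i$ or the distribution of $\omega$.

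### 4.2 The Upper Bound: $d+1$ Samples Suffice

**Proposition 2.** Let $\mathcal F$ be uniformly $\Phi$-curved. For every $\epsilon>0$, a second-price auction with a menu and $d+1$ samples extracts all but $\epsilon$ on $\mathcal F$.

The auction depends only on $\Phi$ and a mesh $h$, where $1/h\ge2$ is an integer. Fix a buyer $i$ and label the samples $s^0,\dots,s^d$. The entries of the menu are the points $b\in\{0,h,\dots,1-2h\}^d$. Entry $b$ has $d+1$ *windows*, all contained in $T$:
$$B_0=b+[0,h^2]^d,\qquad B_l=B_0+h\mathbf e_l\quad(l=1,\dots,d),$$
where $\mathbf e_l$ is the $l$-th unit vector. Let $Z(y)=(1,\Phi_i(y))\in\mathbb R^{d+2}$. Define the *bet*
$$\beta_b(y,s)=h^{-d}\prod_{l=0}^d\frac{\mathbf 1[s^l_i\in B_l]}{\mathrm{vol}(B_l)}\cdot\det[Z(s^0_{-i}),\dots,Z(s^d_{-i}),Z(y)]$$
and the fee
$$q_b(y,s)=u^{\rm SPA}(b,y)+\frac{\beta_b(y,s)}{h}-\sqrt h .\tag{1}$$
In this subsection, all constants depend only on $d$ and $L$.

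**Lemma 4.** There are constants $c,C>0$ such that, for all $f\in\mathcal F$ and all $h,b,\theta$,
$$c|\theta-b|^2-Ch^2\ \le\ \mathbb E_f[\beta_b\mid v_i=\theta]\ \le\ C(|\theta-b|^2+h^2).\tag{2}$$

*Proof.* Condition on $v_i=\theta$ and on $s_i^l=t_l\in B_l$ for each $l$. The columns of the determinant are independent, with means $(1,\gamma(t_0)),\dots,(1,\gamma(t_d)),(1,\gamma(\theta))$. By multilinearity, the expected determinant is the determinant of these means. Subtracting the first column from the others turns it into
$$\det[\gamma(t_1)-\gamma(t_0),\dots,\gamma(t_d)-\gamma(t_0),\ \gamma(\theta)-\gamma(t_0)].$$
Taylor's theorem gives
$$\gamma(t_l)-\gamma(t_0)=h\big(\partial_l\gamma(b)+O(h)\big),\qquad \gamma(\theta)-\gamma(t_0)=\gamma(\theta)-\gamma(b)+O(h^2).$$
Also $\gamma(\theta)-\gamma(b)=O(|\theta-b|)$. Integrating over $t_0,\dots,t_d$, we obtain
$$\mathbb E_f[\beta_b\mid v_i=\theta]=\kappa\,\big(W(\theta,b)+O(h|\theta-b|+h^2)\big).\tag{3}$$
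Here $\kappa$ is the product of the averages of $f_i$ over the windows, so $L^{-d-1}\le\kappa\le L^{d+1}$.

By assumption $W(\theta,b)\ge|\theta-b|^2/L$. Also $W(\theta,b)=O(|\theta-b|^2)$, because the linear part of $\gamma(\theta)-\gamma(b)$ is a combination of the other columns. Finally, any constant multiple of $h|\theta-b|$ is at most $|\theta-b|^2/(2L)+O(h^2)$. Substituting these bounds in (3) gives (2). ∎

*Proof of Proposition 2.* Let $\rho=|\theta-b|$. By (1) and (2), the net utility of any entry $b$ is at most
$$\sqrt d\,\rho-\frac{c\rho^2}{h}+Ch+\sqrt h\ \le\ \Big(\frac d{4c}+C\Big)h+\sqrt h .$$
Let $b(\theta)$ be an entry nearest to $\theta$, so that $\rho\le2\sqrt d\,h$. Its net utility is at least
$$\sqrt h-2dh-C(4d+1)h .$$
For small $h$, the first bound is at most $\epsilon/n$ and the second is positive. ∎

### 4.3 The Lower Bound: $d$ Samples Never Suffice

**Proposition 3.** If $k\le d$, every nonempty open subset of $\mathcal D$ contains a finite set for which $k$ samples do not suffice.

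We use the notation of Section 3. Fix a mechanism and a buyer $i$. For a report $b$, let $X_{b,l}\in\mathcal Q$ be induced by $x_{il}(b,\cdot,\cdot)$, and let $Q_b\in\mathcal Q$ be induced by $p_i(b,\cdot,\cdot)-b\cdot x_i(b,\cdot,\cdot)$. The maps $X_{b,l}$ are bounded uniformly over mechanisms and reports. Define the *rent*
$$r(\theta;f)=f_i(\theta)\,u_i(\theta,\theta;f)=-\langle f(\theta,\cdot),Q_\theta(f)\rangle .$$
If the mechanism is $\epsilon$-feasible for $f\in\mathcal D\cap\mathcal P$, then $r(\cdot;f)\ge0$ and
$$\sum_l(\theta_l-b_l)\langle f(\theta,\cdot),X_{b,l}(f)\rangle-\langle f(\theta,\cdot),Q_b(f)\rangle\ \le\ r(\theta;f)+\epsilon f_i(\theta).\tag{4}$$

The first lemma shows that, with $d$ samples, a bet that is fair to one value and favorable to none is trivial. Its algebraic step is a case of the classical fact that the relations among the columns of a generic matrix come from Cramer's rule (Buchsbaum and Rim, 1964). We give a direct proof.

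**Lemma 5.** Let $k\le d$, let $O$ be a patch, and let $b$ be interior to $T$. Suppose that $Q\in\mathcal Q$ satisfies $\langle f(b,\cdot),Q(f)\rangle=0$ and $\langle f(\theta,\cdot),Q(f)\rangle\ge0$ for all $\theta\in T$ and $f\in O$. Then $Q=0$.

*Proof.* Let $J_0f=f(b,\cdot)$, and let $J_lf=\partial_{\theta_l}f(b,\cdot)$ for $l=1,\dots,d$. For $f\in O$, the function $\theta\mapsto\langle f(\theta,\cdot),Q(f)\rangle$ has an interior minimum of zero at $b$. Hence
$$\langle J_lf,Q(f)\rangle=0\qquad(l=0,\dots,d)\tag{5}$$
on $O$, and therefore on $\mathcal P$.

Fix any $f\in\mathcal P$ and $e\in E$. Put $g_l=e-(l+1)J_lf$, and define
$$g(\theta,y)=g_0(y)+\sum_{l=1}^d(\theta_l-b_l)g_l(y).$$
Then $g\in\mathcal P$ and $J_lg=g_l$. At $t=1/(l+1)$ we have $J_l(f+tg)=e/(l+1)$. By (5), the polynomial $t\mapsto\langle e,Q(f+tg)\rangle$ vanishes at these $d+1$ values of $t$. Its degree is at most $d$, so it also vanishes at $t=0$. Since $e$ and $f$ were arbitrary, $Q=0$. ∎

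The second lemma turns this into a bound on the stakes of any feasible mechanism.

**Lemma 6.** Let $k\le d$, let $f^1,f^2,\dots$ be dense in a patch $O$, and let $0<\delta<1/2$. There are an initial segment $G$ of the sequence and a constant $C$ with the following property. If a mechanism is $1$-feasible for $G$ and has nonnegative revenue under each member of $G$, then
$$\|Q_b\|\le C\Big(1+\sum_{f\in G}r(b;f)\Big)\qquad\text{for all }b\in[\delta,1-\delta]^d .$$

*Proof.* Write $a^-=\max(-a,0)$. We claim that for some $m$, all $Q\in\mathcal Q$ and $b\in[\delta,1-\delta]^d$ satisfy
$$\|Q\|\le m\sum_{j\le m}\Big(|\langle f^j(b,\cdot),Q(f^j)\rangle|+\int_T\langle f^j(\theta,\cdot),Q(f^j)\rangle^-\,d\theta\Big).\tag{6}$$
Otherwise, for each $m$ there is a violating pair $(b^m,Q^m)$ with $\|Q^m\|=1$. A limit point $(b,Q)$ satisfies the hypotheses of Lemma 5 at every $f^j$, and by continuity on all of $O$. This contradicts $\|Q\|=1$.

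Let $G=\{f^1,\dots,f^m\}$ and apply (6) to $Q_b$. The first term for $f\in G$ equals $r(b;f)$. Since $0\le\langle f(\theta,\cdot),X_{b,l}(f)\rangle\le f_i(\theta)$, inequality (4) bounds the integrand of the second term by $r(\theta;f)+(d+1)f_i(\theta)$. Welfare is at most $d$ and revenue is nonnegative, so $\int r(\theta;f)\,d\theta\le d$. The second term is thus at most $2d+1$. ∎

*Proof of Proposition 3.* Choose a patch $O$ in the open set and a dense sequence $f^1,f^2,\dots$ in $O$. Suppose that $k$ samples suffice for every initial segment. Then for each $m$ there is a mechanism that is $2^{-m}$-feasible for $\{f^1,\dots,f^m\}$ and earns at least $\mathrm{FS}(f^j)-2^{-m}$ for all $j\le m$. We study buyer 1 and mark objects of the $m$-th mechanism with a superscript.

The shortfall in revenue is the sum of the buyers' expected utilities and the expected welfare loss, all of which are nonnegative. Thus $\sum_{m\ge j}\int r^m(\theta;f^j)\,d\theta<\infty$ for each $j$. Let $I^m(\theta)$ be the Lebesgue integral over $(y,s)$ of the welfare loss at $(\theta,y,s)$. Since $f^1$ is bounded away from zero, $\sum_m\int I^m(\theta)\,d\theta<\infty$. Hence, for almost every $\theta$,
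$$I^m(\theta)\to0\qquad\text{and}\qquad r^m(\theta;f^j)\to0\ \text{ for all }j.\tag{7}$$
Fix an interior point $b$ at which (7) holds.

By Lemma 6, the sequence $Q^m_b$ is bounded. Pass to a subsequence along which $Q_b^m\to Q$ and $X^m_{b,l}\to X_l$ for all $l$. Taking limits in (4) gives
$$\langle f(\theta,\cdot),Q(f)\rangle-\sum_l(\theta_l-b_l)\langle f(\theta,\cdot),X_l(f)\rangle\ge0$$
for $f=f^j$ and almost every $\theta$, with equality at $\theta=b$. By continuity the same holds for all $f\in O$ and all $\theta$. The derivative in $\theta_1$ therefore vanishes at $b$:
$$\langle\partial_{\theta_1}f(b,\cdot),Q(f)\rangle=\langle f(b,\cdot),X_1(f)\rangle .$$
Both sides are homogeneous of degree $k+1$, so the identity extends to $\mathcal P$. At $f\equiv1$ it reads
$$0=\langle1,X_1(1)\rangle=\lim_m\iint x^m_{11}(b,y,s)\,dy\,ds .$$

Now consider the profiles $y$ in which every rival values item 1 at most $b_1/2$. They have measure $(b_1/2)^{n-1}$, and on them the welfare loss is at least $(1-x^m_{11})b_1/2$. Since $I^m(b)\to0$, the limit above is at least $(b_1/2)^{n-1}>0$, a contradiction. ∎

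The proof uses $k\le d$ only to bound $Q^m_b$. It therefore has two further consequences for every $k$. No single $0$-feasible mechanism extracts exactly the full surplus on an open set, and mechanisms that extract virtually all of it cannot have uniformly bounded payments.

### 4.4 One Sample Can Lose the Whole Gain from Correlation

Proposition 3 leaves open whether $d$ samples miss only a small part of the surplus. For one item, the loss can be as large as if values were independent. Let $R_0=\mathbb E\max_i(2v_i-1)^+$ under the uniform density. This is the optimal revenue for independent uniform values (Myerson, 1981).

**Theorem 2.** Let $d=1$ and $\zeta>0$. There are an $\epsilon>0$ and a finite set $\mathcal F$ of affiliated densities, each curved for the standard statistic and within $\zeta$ of uniform, such that every $\epsilon$-feasible mechanism with one sample earns at most $R_0+\zeta$ under some member of $\mathcal F$.

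By Proposition 2, two samples suffice for this set. With two buyers, the second sample raises the revenue guarantee from at most about $5/12$ to about $2/3$.

### 4.5 Sets Without a Common Statistic

**Theorem 3.** For every compact set of curved densities, some finite number of samples suffices. No single number suffices for all finite sets of curved densities, even when $n=2$ and $d=1$.

Thus the common statistic in Theorem 1 is not needed for the number of samples to be independent of $\epsilon$. It cannot be dropped from the bound $d+1$.

## 5 Discussion

Finite supports and finite candidate sets are not what makes surplus extraction from samples possible. In a single-item auction with continuous values, a shape restriction and two observations can replace knowledge of the distribution.

The observations need not be historical. Suppose the seller runs $d+2$ markets with disjoint buyers, whose value profiles are independent draws from the same unknown density. Each market can use the bids in the others as its samples. No buyer's bid enters its own fee, so truthful bidding remains dominant. On a uniformly curved set, three single-item auctions therefore permit virtually full extraction with no prior data.

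The upper bound uses only that $u^{\rm SPA}$ is bounded and Lipschitz in the buyer's own value. It applies equally to the Vickrey–Clarke–Groves mechanism for other private-value problems with Lipschitz valuations and $d$-dimensional types.

The mechanism does depend on risk neutrality, on the secrecy of the samples, and on unlimited liability. Its payments can be of order $h^{-(d+1)(2d+1)}$, and Section 4.3 shows that some growth is unavoidable. Risk aversion and limited liability already obstruct an informed seller (Robert, 1991). We leave open the smallest stakes with which $d+1$ samples can extract all but $\epsilon$.

## A Missing Proofs

### A.1 Proofs from Section 4.1

**Proof of Lemma 1.** The last column in the definition of $W$ may be replaced by the remainder $\gamma(\theta)-\gamma(b)-\sum_l(\theta_l-b_l)\partial_l\gamma(b)$. This remainder is linear in $\gamma$ and is $O(\|\gamma\|_{C^2}|\theta-b|^2)$. By multilinearity, if $\gamma$ and $\tilde\gamma$ have $C^2$ norm at most $K$, then
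$$|W_\gamma(\theta,b)-W_{\tilde\gamma}(\theta,b)|\le C_{d,K}\,\|\gamma-\tilde\gamma\|_{C^2}\,|\theta-b|^2.\tag{8}$$
For fixed $\Phi$, the maps $f\mapsto f_i$ and $f\mapsto\gamma$ are continuous into $C^2(T)$. So if $f$ satisfies Definition 3 with constant $L$, a neighborhood of $f$ satisfies it with $2L$. A compact set is covered by finitely many such neighborhoods. ∎

**Proof of Lemma 2.** It is enough to approximate a positive polynomial density $f^0$. Choose $N$ so that $f^0$ has degree at most $N-2$ in each coordinate. Let $A$ be the space of polynomials on $T$ of degree at most $N$ in each coordinate. For $f\in\mathcal P$, define
$$M_i(f):E\to A,\qquad M_i(f)e=\int f(\cdot,y)\,e(y)\,dy .$$

We claim that a density $f\in\mathcal P$ close enough to $f^0$ is curved if every $M_i(f)$ is onto. Indeed, the components of $f^0_i(\theta)\,(\theta,|\theta|^2)$ lie in $A$. Let the components of $\Phi_i$ be preimages of them under $M_i(f)$. Then
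$$\gamma(\theta)=\frac{f_i^0(\theta)}{f_i(\theta)}\,(\theta,|\theta|^2),$$
which is $C^2$-close to $(\theta,|\theta|^2)$. The latter has $W(\theta,b)=|\theta-b|^2$, so (8) proves the claim.

Let $(a_j)$ be a basis of $A$, and let $g(v)=\sum_j\prod_i a_j(v_i)$. The functions $\prod_{i'\ne i}a_j(v_{i'})$ are linearly independent, so each $M_i(g)$ is onto. Some maximal minor of $M_i(f^0+\eta g)$ is then a nonzero polynomial in $\eta$. Hence all these maps are onto for every small $\eta>0$. After normalization, $f^0+\eta g$ is a curved density, and it tends to $f^0$ as $\eta\to0$. ∎

**Proof of Lemma 3.** We use the composition formula (Karlin, 1968): for functions $\phi_j,\psi_j$, $j=1,2,3$, and a measure $\nu$ on the line,
$$\det\Big[\int\phi_j\psi_{j'}\,d\nu\Big]=\int_{y_1<y_2<y_3}\det[\phi_j(y_m)]\,\det[\psi_j(y_m)]\,d\nu^3 .$$
Let $H(\theta)=\int g(\theta,y)(1,y,y^2)\,dy=f_i(\theta)(1,\gamma(\theta))$. The Vandermonde determinant is positive, so the formula and the hypothesis give
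$$\det[H(b),H'(b),H(\theta)]>0\ \ (\theta\ne b),\qquad\det[H(b),H'(b),H''(b)]>0 .$$
By Taylor's theorem, $\det[H(b),H'(b),H(\theta)]/(\theta-b)^2$ extends to a positive continuous function on $[0,1]^2$, and so is bounded away from zero. Its numerator equals $f_i(b)^2f_i(\theta)W(\theta,b)$. ∎

**Verification of Example 2.** Let $K_i(\theta,\omega)$ be the conditional density of $v_i$, and fix $\omega_1<\omega_2<\omega_3$. For the kernel $K_i$, the two determinants in Lemma 3 are positive multiples of
$$\det[1,\ \omega_m,\ e^{\omega_m(\eta_i(\theta)-\eta_i(b))}]\qquad\text{and}\qquad\det[1,\ \omega_m,\ \omega_m^2].$$
Both are positive by strict convexity of the last column in $\omega$. Also $\det[K_{i+1}(y_m,\omega_{m'})]>0$ for $y_1<y_2<y_3$, since the exponential kernel is strictly totally positive. Now apply the composition formula to $g(\theta,y)=\mathbb E_\omega[K_i(\theta,\omega)K_{i+1}(y,\omega)]$. Ordered triples of distinct states have positive probability, so both determinants for $g$ are positive. ∎

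### A.2 Proof of Theorem 2

Take $N=2$. Let $P_1(t)=2t-1$ and $P_2(t)=6t^2-6t+1$, and define
$$f^\eta(v)=1+\sum_{i<j}\big(\eta P_1(v_i)P_1(v_j)+\eta^2P_2(v_i)P_2(v_j)\big).$$
For small $\eta>0$ this is a density with uniform marginals. Given $v_i=\theta$, the means of $P_1(v_{i+1})$ and $P_2(v_{i+1})$ are $\eta P_1(\theta)/3$ and $\eta^2P_2(\theta)/5$. It follows that $W(\theta,b)=\eta^3(\theta-b)^2/15$ for the standard statistic. Also $\partial_i\partial_j\log f^\eta=4\eta+O(\eta^2)>0$ for $i\ne j$.

Let $O$ consist of the densities in $\mathcal P$ that are curved for the standard statistic, have $\partial_i\partial_j\log f>0$ for $i\ne j$, and are at distance less than $\zeta$ from uniform. Then $O$ is a patch of affiliated densities, and it contains $f^\eta$ for all small $\eta>0$.

Fix $0<\delta<\min(1/3,\zeta/(6n))$. Take $G\subset O$ from Lemma 6, large enough to work for every buyer. Let $\mathcal F=G\cup\{f\}$, where $f=f^\eta$ and $\eta,\epsilon\le1$ will be chosen last.

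Consider an $\epsilon$-feasible mechanism with one sample. If its revenue is negative under some member of $G$, we are done. Otherwise each buyer's expected rent is at most 1 under each member of $G$, and Lemma 6 gives
$$\int_\delta^{1-\delta}\|Q_b\|\,db\le C_1,$$
where $C_1$ does not depend on $\eta$, $\epsilon$, or the mechanism.

Fix a buyer. Write $r(b)=r(b;f)$, and let $\xi(b)=\langle f(b,\cdot),X_{b,1}(f)\rangle$ be its interim probability of winning. Since $\|f(b+\delta,\cdot)-f(b,\cdot)\|=O(\eta)$, inequality (4) at $\theta=b+\delta$ gives
$$r(b+\delta)-r(b)\ \ge\ \delta\,\xi(b)-\epsilon-C_2\eta(1+\|Q_b\|),$$
where $C_2$ is also independent of $\eta$, $\epsilon$, and the mechanism. Multiply by $(1-\delta-b)/\delta$ and integrate over $b\in[\delta,1-\delta]$. On the left, each $r(\theta)\ge0$ receives total weight at most 1. Therefore
$$\int_0^1r(\theta)\,d\theta\ \ge\ \int_0^1(1-b)\,\xi(b)\,db-\Delta,\qquad \Delta=3\delta+\frac{\epsilon+C_2\eta(1+C_1)}{\delta}.$$
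The buyer's expected payment is $\int_0^1(b\,\xi(b)-r(b))\,db$. Summing over buyers, revenue under $f$ is at most
$$\mathbb E_f\sum_i(2v_i-1)x_i+n\Delta\ \le\ R_0+O(\eta)+n\Delta .$$
Since $3n\delta<\zeta/2$, this is at most $R_0+\zeta$ when $\eta$ and $\epsilon$ are small. ∎

### A.3 Proof of Theorem 3

**Finitely many samples suffice.** Let $\mathcal F$ be a compact set of curved densities. By Lemma 1, it is covered by open sets $U_1,\dots,U_J$ such that $U_j$ is uniformly $\Phi^j$-curved for some statistic $\Phi^j$. Fix a buyer, and let $W^j$ and $\beta_b^j$ be the determinant and the bet for $\Phi^j$. By compactness, the marginals are bounded above and away from zero on $\mathcal F$, and the conditional mean of each $\Phi^j$ is bounded in $C^2$. So there are $\lambda,\Lambda>0$ with
$$W^j(\theta,b)\ge\lambda|\theta-b|^2\ \text{ on }U_j,\qquad|W^j(\theta,b)|\le\Lambda|\theta-b|^2\ \text{ on }\mathcal F .$$

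Let $(\chi_j)$ be a continuous partition of unity on $\mathcal F$ subordinate to this cover. The functionals $f\mapsto\int af$, for continuous $a$, separate points of $\mathcal F$. By the Stone–Weierstrass theorem, there are polynomials $\pi_j$ in these functionals with $|\pi_j-\chi_j|\le\lambda/(2J\Lambda)$ on $\mathcal F$. Hence
$$\sum_j\pi_j(f)\,W^j(\theta,b)\ge\tfrac\lambda2|\theta-b|^2\qquad\text{for all }f\in\mathcal F.\tag{9}$$

Let $k'$ be the largest degree of the $\pi_j$. A product of at most $k'$ functionals is the expectation of a product of functions of distinct samples. So each $\pi_j$ has a bounded unbiased estimator $\hat\pi_j$ from $k'$ further samples.

Use the bet $\sum_j\hat\pi_j\beta^j_b$ in (1). The derivation of (3) did not use the lower bound on $W$, and $\kappa$ does not depend on the statistic. By independence, the conditional mean of the new bet is
$$\kappa\Big(\sum_j\pi_j(f)W^j(\theta,b)+O(h|\theta-b|+h^2)\Big).$$
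By (9), this satisfies (2) with constants independent of $h$ and $f$. The proof of Proposition 2 now applies. The number of samples, $d+1+k'$, was fixed before $h$.

**There is no uniform bound.** Let $n=2$ and $d=1$. Given $k$, take $N\ge\max(2,k+1)$, and define $A$ and $M_i(f)$ as in the proof of Lemma 2. Now $M_1(f)$ is square and $M_2(f)$ is its adjoint. Let $O$ be a small patch containing $f\equiv1$. By the claim in that proof, the members of $O$ with $M_1(f)$ invertible are curved. They are dense in $O$, because $\det M_1(f)$ is a nonzero homogeneous polynomial.

Lemma 6 and Proposition 3 use $k\le d$ only through Lemma 5. It is therefore enough to prove the conclusion of Lemma 5 for buyer 1, this patch and this $k$. We can then repeat those proofs with a dense sequence of curved densities.

Let $Q$ and $b$ satisfy the other hypotheses of Lemma 5, and put $w(f)=M_1(f)Q(f)\in A$. The map $w$ is homogeneous of degree $k+1\le N$. For $f\in\mathcal P$ near $1$, the polynomial $w(f)$ is nonnegative on $[0,1]$ and zero at $b$.

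Every linear functional on $A$ has the form $\ell_\sigma(a)=a(b)-\int\sigma a$ for some $\sigma\in A$. Let $a_0$ be the multiple of $(\theta-b)^2$ with $\ell_1(a_0)=1$. For $\sigma\in A$ and $g\in\mathcal P$, define
$$f^{\sigma,g}(\theta,y)=\ell_\sigma(a_0)\,g(\theta,y)-a_0(\theta)\,\ell_\sigma(g(\cdot,y)).$$
Then $f^{1,1}\equiv1$, and $\ell_\sigma$ annihilates the range of $M_1(f^{\sigma,g})$. For $(\sigma,g)$ near $(1,1)$, this gives $\int\sigma\,w(f^{\sigma,g})=0$ with $\sigma>0$, so $w(f^{\sigma,g})=0$. This is a polynomial identity in $(\sigma,g)$, and so it holds for all $(\sigma,g)$.

Choose $\sigma$ so that $\ell_\sigma$ is evaluation at a point $t\ne b$. If $f(t,\cdot)=0$, then $f^{\sigma,f}=a_0(t)f$ with $a_0(t)\ne0$. Thus $w(f)=0$ whenever $f(t,\cdot)=0$ for some $t\ne b$.

Finally, take any $f\in\mathcal P$ and distinct points $t_1,\dots,t_{N+1}$ different from $b$. By interpolation, some $g\in\mathcal P$ has $g(t_j,\cdot)=-jf(t_j,\cdot)$ for all $j$. The polynomial $\tau\mapsto w(f+\tau g)$ has degree at most $N$ and vanishes at the $N+1$ points $\tau=1/j$. Hence $w(f)=0$. It follows that $Q(f)=0$ whenever $M_1(f)$ is invertible, and so $Q=0$. ∎
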